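\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{Assumption}{Assumption A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\oP}{o_{\rm P}(1)}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the optimality of tail weight tests\\ for multivariate Student $t$ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ley and Neven showed that the multivariate Student $t$ family is uniformly locally asymptotically normal, and deduced a locally and asymptotically maximin test for its tail weight. We derive both results from one fact: the Hessian of the log-density is bounded in the observation. The remainder of the likelihood expansion is then bounded by a constant, so that the expansion can be exponentiated and integrated. This single step yields the normal limit, the information identity and the power bound. Quadratic mean differentiability, Le Cam's lemmas, limits of experiments and the computation of the Fisher information all become unnecessary, and so does the assumption that the nuisance estimators are discretized.
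\end{abstract}

\section{Introduction}

The Student $t$ distribution on $\R^k$ with location $\mu\in\R^k$, symmetric positive definite scatter matrix $\Sigma$ and tail weight $\nu>0$ has density
\[
f_{\mu,\Sigma,\nu}(x)=c_{\nu,k}\,|\Sigma|^{-1/2}\Big(1+\tfrac1\nu(x-\mu)'\Sigma^{-1}(x-\mu)\Big)^{-\frac{\nu+k}{2}},
\qquad
c_{\nu,k}=\frac{\Gamma(\frac{\nu+k}{2})}{(\pi\nu)^{k/2}\,\Gamma(\frac\nu2)} .
\]
Since $\nu$ decides which moments exist, one often wishes to test $\mathcal H_0:\nu=\nu_0$ against $\mathcal H_1^{\neq}:\nu\ne\nu_0$ while $\mu$ and $\Sigma$ remain unknown. The likelihood ratio test requires numerical maximization. Ley and Neven (2015) avoid this by evaluating the efficient score for $\nu$ at root-$n$ consistent estimators of $\mu$ and $\Sigma$, in the manner of the $C(\alpha)$ tests of Neyman (1959). Their Theorem~1 is the uniform local asymptotic normality (ULAN) of the model. Their main theorem, Theorem~2, gives the null distribution, the local power and the maximin optimality of the test. Their Theorem~3 treats a one-step estimator of $\nu$.

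The original proofs rest on several substantial results. The Fisher information is taken from the calculations of Lange \emph{et al.}\ (1989), and its non-singularity from Ley and Paindaveine (2010). ULAN comes from the theory of quadratic mean differentiability (van der Vaart, 1998, Lemma~7.6 and Theorem~7.2). Estimators are substituted by means of Lemma~4.4 of Kreiss (1987), which requires them to be locally asymptotically discrete. The local power comes from Le Cam's third lemma, and optimality from the weak convergence of experiments. The older route through Cram\'er-type conditions, followed by Neyman (1959), avoids discretization. In exchange it calls for integrable envelopes and differentiation under the integral sign, then the central limit theorem, and then a separate passage to local alternatives.

In this paper we prove the three theorems, under the same numbers and for all $k\geq1$ and $\nu>0$, without any of these tools.

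\subsection{Local asymptotics with a bounded remainder}

Local asymptotic normality says that a log-likelihood ratio $\Lambda_n=\log(d\mathrm Q_n/d\Prob_n)$ is quadratic in the local parameter up to a remainder $R_n=\oP$. Powers of tests are integrals against $e^{\Lambda_n}$, and an $\oP$ term cannot in general be deleted from such an integral. Much of the general theory serves to get around this obstacle. In the Student model the obstacle is absent, because $|R_n|$ is bounded by a constant, whatever the sample, and tends to zero in probability under $\mathrm Q_n$ as well. Therefore
\[
\E_{\Prob_n}\big|e^{\Lambda_n}-e^{\Lambda_n-R_n}\big|=\E_{\mathrm Q_n}\big|1-e^{-R_n}\big|\longrightarrow0 .
\]
Integrated against the constant $1$, this approximation gives the moment generating function of the central sequence, and with it asymptotic normality and the information identity. Integrated against a test, it reduces optimality to a pointwise inequality.

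The ingredients have precedents. The homogeneous coordinates in Lemma~\ref{hessian} are those of Kent and Tyler (1991), and Dudley \emph{et al.}\ (2009) exploit, for fixed $\nu$, the boundedness of the derivatives of the $t$ log-likelihood. That a quadratic log-likelihood forces a normal score is explained in Le Cam and Yang (2000, Chapter~6) and in Geyer (2013), whose viewpoint is the closest to ours. Geyer assumes that the log-likelihood converges in law and that the limiting likelihood ratio has mean one; here both facts follow from the bound on $R_n$. Approximation by exponential families goes back to Le Cam (1960) and was applied to testing by Johnson and Roussas (1970). For the Neyman--Pearson argument along a least favorable direction, see Choi \emph{et al.}\ (1996). What we add is the observation that boundedness persists when $\nu$ varies, although the score for $\nu$ is unbounded, and the use of the display above in place of the general theory.

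Besides Taylor's formula and first facts on convergence in law (Slutsky, Cram\'er--Wold), we use two results of elementary probability. The first is Scheff\'e's lemma: probability densities that converge pointwise to a probability density converge in $L^1$. The second is the continuity theorem of Curtiss (1942): if $\E e^{tY_n}\to\E e^{tY}<\infty$ for all $t\in[-1,1]$, then $Y_n\law Y$. As $\E\cosh Y_n$ is then bounded for large $n$, the means and variances converge too.

\subsection{Outline of the paper}

Section~\ref{sec:ulan} bounds the Hessian and proves ULAN. Section~\ref{sec:test} introduces the test and states the main theorem, and Section~\ref{sec:final} deals with one-step estimation. The proofs for these last two sections are in the Appendix.

\section{Uniform local asymptotic normality}\label{sec:ulan}

\subsection{Notation and a bound on the Hessian}

Let $\vech\Sigma$ list the entries of $\Sigma$ on and above the diagonal. The parameter $\theta=(\mu',(\vech\Sigma)',\nu)'$ ranges over an open set $\Theta\subset\R^p$, where $p=k+k(k+1)/2+1$. The indices $1,2,3$ refer to the location, scatter and tail blocks of a vector or matrix, and $\|\cdot\|$ is the Euclidean (for matrices, Frobenius) norm. Under $\Prob_\theta$, with expectation $\E_\theta$, the observations $X_1,\dots,X_n$ are independent with density $f_\theta$. We write $s_\theta(x)$ and $H_\theta(x)$ for the gradient and the Hessian of $\theta\mapsto\log f_\theta(x)$. The \emph{central sequence} and the \emph{Fisher information} are
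\[
\Delta_n(\theta):=n^{-1/2}\sum_{i=1}^n s_\theta(X_i),\qquad \Gamma(\theta):=\mathrm{Cov}_\theta\big(s_\theta(X_1)\big).
\]
The existence of $\Gamma(\theta)$ is part of Theorem~\ref{ulan}. Its explicit entries will play no role.

\begin{lemma}\label{hessian}
For each closed ball $K\subset\Theta$ there is a constant $C$ such that, for all $\theta,\vartheta\in K$ and all $x\in\R^k$,
\[
\|H_\theta(x)\|\le C\qquad\text{and}\qquad\|H_\vartheta(x)-H_\theta(x)\|\le C\|\vartheta-\theta\|.
\]
\end{lemma}

\begin{proof}
Map $x$ to the unit vector $u=(u_0,u_1):=(1,x)/\sqrt{1+\|x\|^2}$ of $\R\times\R^k$. Then
\begin{equation}\label{split}
\log f_\theta(x)=-\frac{\nu+k}{2}\log(1+\|x\|^2)+g(\theta,u),
\end{equation}
where
\[
g(\theta,u):=\log\big(c_{\nu,k}|\Sigma|^{-1/2}\big)-\frac{\nu+k}{2}\log\Big(u_0^2+\tfrac1\nu(u_1-u_0\mu)'\Sigma^{-1}(u_1-u_0\mu)\Big).
\]
The first term in \eqref{split} is affine in $\theta$, so it does not contribute to $H_\theta$. The argument of the last logarithm is positive unless $u=0$. Hence $g$ is smooth on $\Theta\times(\R^{k+1}\setminus\{0\})$, and all its derivatives are bounded on the compact set $K\times\{\|u\|=1\}$.
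\end{proof}

Fix $\theta\in\Theta$ and a closed ball $K\subset\Theta$ centered at $\theta$, and put $J(\theta):=-\E_\theta H_\theta(X_1)$. Our remainders are controlled by the single random variable
\[
\varepsilon_n:=\Big\|\frac1n\sum_{i=1}^nH_\theta(X_i)+J(\theta)\Big\|+n^{-1/2}.
\]

\begin{lemma}\label{taylor}
We have $\varepsilon_n\le2C+1$, and $\E_{\vartheta_n}\varepsilon_n\to0$ whenever $\vartheta_n\to\theta$. Moreover, for each $M>0$ there is a constant $C_M$ such that, for all large $n$, every sample, and all points $\vartheta$ and $\vartheta+n^{-1/2}\tau$ within distance $Mn^{-1/2}$ of $\theta$,
\begin{align}
\Big|\log\frac{d\Prob_{\vartheta+n^{-1/2}\tau}}{d\Prob_\vartheta}-\tau'\Delta_n(\vartheta)+\tfrac12\tau'J(\theta)\tau\Big|&\le C_M\varepsilon_n,\label{quad}\\
\big\|\Delta_n(\vartheta+n^{-1/2}\tau)-\Delta_n(\vartheta)+J(\theta)\tau\big\|&\le C_M\varepsilon_n.\label{lin}
\end{align}
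\end{lemma}

\begin{proof}
The first bound is immediate from Lemma~\ref{hessian}. Under $\Prob_{\vartheta_n}$, the average in $\varepsilon_n$ has total variance at most $C^2/n$. Its mean is within $C\int|f_{\vartheta_n}-f_\theta|$ of $-J(\theta)$, and this integral tends to zero by Scheff\'e's lemma. Thus $\E_{\vartheta_n}\varepsilon_n\to0$.

The function $\tau\mapsto\sum_i\log f_{\vartheta+n^{-1/2}\tau}(X_i)$ has gradient $\Delta_n(\vartheta+n^{-1/2}\tau)$. By Lemma~\ref{hessian}, its Hessian is within $(1+CM)\varepsilon_n$ of $-J(\theta)$ throughout the convex range considered. Since $\|\tau\|\le2M$, Taylor's formula gives \eqref{quad} and \eqref{lin}.
\end{proof}

\subsection{The ULAN property}

\begin{theorem}\label{ulan}
The matrix $\Gamma(\theta)$ is finite, positive definite and continuous on $\Theta$. Let $\theta\in\Theta$ and $\theta_n=\theta+O(n^{-1/2})$, let $\tau_n$ be bounded in $\R^p$, and put $\Lambda_n:=\log(d\Prob_{\theta_n+n^{-1/2}\tau_n}/d\Prob_{\theta_n})$. Then, under $\Prob_{\theta_n}$,
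\[
\Lambda_n=\tau_n'\Delta_n(\theta_n)-\tfrac12\tau_n'\Gamma(\theta)\tau_n+\oP
\qquad\text{and}\qquad
\Delta_n(\theta_n)\law\N_p(0,\Gamma(\theta)).
\]
In addition,
\begin{equation}\label{L1}
\E_{\theta_n}\Big|e^{\Lambda_n}-\exp\big(\tau_n'\Delta_n(\theta_n)-\tfrac12\tau_n'\Gamma(\theta)\tau_n\big)\Big|\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
We first prove the three limits with $J=J(\theta)$ in place of $\Gamma(\theta)$. By Lemma~\ref{taylor}, the remainder $R_n:=\Lambda_n-\tau_n'\Delta_n(\theta_n)+\frac12\tau_n'J\tau_n$ satisfies $|R_n|\le C_M\varepsilon_n$, which gives the expansion. Since $\varepsilon_n$ is bounded, $|1-e^{-R_n}|$ is also at most a constant times $\varepsilon_n$. Hence
\[
\E_{\theta_n}\big|e^{\Lambda_n}-e^{\Lambda_n-R_n}\big|=\E_{\theta_n+n^{-1/2}\tau_n}\big|1-e^{-R_n}\big|\longrightarrow0,
\]
which is \eqref{L1}. As $\E_{\theta_n}e^{\Lambda_n}=1$, a constant sequence $\tau_n=\tau$ yields
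\[
\E_{\theta_n}e^{\tau'\Delta_n(\theta_n)}\longrightarrow e^{\tau'J\tau/2}\qquad\text{for every }\tau\in\R^p.
\]
By the continuity theorem, $\Delta_n(\theta_n)\law\N_p(0,J)$, with convergence of means and covariances.

Now take $\theta_n=\theta$. Then $\E_\theta e^{\tau'\Delta_n(\theta)}=(\E_\theta e^{\tau's_\theta(X_1)/\sqrt n})^n$ is finite for large $n$, so the score has finite moments. The mean and covariance of $\Delta_n(\theta)$ are $\sqrt n\,\E_\theta s_\theta(X_1)$ and $\Gamma(\theta)$. Therefore $\E_\theta s_\theta(X_1)=0$ and $\Gamma(\theta)=J(\theta)$. Continuity follows, because $\|J(\vartheta)-J(\theta)\|\le C\|\vartheta-\theta\|+C\int|f_\vartheta-f_\theta|$ on $K$.

Finally, suppose that $v'\Gamma(\theta)v=0$, where $v=(m',(\vech A)',t)'$ with $A$ symmetric. Then the continuous function $v's_\theta$ vanishes identically. By \eqref{split} it differs from $-\frac t2\log(1+\|x\|^2)$ by a bounded function, so $t=0$. With $y:=\Sigma^{-1}(x-\mu)$, we are left with
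\[
0=2v's_\theta(x)=(\nu+k)\,\frac{2m'y+y'Ay}{\nu+y'\Sigma y}-\tr(\Sigma^{-1}A)\qquad\text{for all }y\in\R^k .
\]
Setting $y=0$ shows that the trace is zero. Thus $2m'y+y'Ay\equiv0$, and $v=0$.
\end{proof}

\section{Optimal tests for tail weight}\label{sec:test}

\subsection{The nuisance estimators}

We ask only the following of the estimators $\hat\mu_n$ and $\hat\Sigma_n$, the latter being symmetric and positive definite.

\begin{Assumption}
For all $\mu$ and $\Sigma$, the sequences $\sqrt n(\hat\mu_n-\mu)$ and $\sqrt n(\hat\Sigma_n-\Sigma)$ are bounded in probability under $\Prob_{(\mu,\Sigma,\nu_0)}$.
\end{Assumption}

Ley and Neven (2015) also require local asymptotic discreteness. We can omit it because \eqref{lin} holds for all $\tau$ at once, and hence for a random $\tau$.

\subsection{The efficient central sequence}

The efficient central sequence and the efficient information for $\nu$ are the following functions of $\theta$:
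\[
\Delta_n^*:=\Delta_{n,3}-\Gamma_{23}'\Gamma_{22}^{-1}\Delta_{n,2},\qquad
\Gamma^*:=\Gamma_{33}-\Gamma_{23}'\Gamma_{22}^{-1}\Gamma_{23}.
\]
The location score is odd in $x-\mu$ and the other scores are even, so $\Gamma_{12}$ and $\Gamma_{13}$ vanish. Consequently the vector $w:=(0',-\Gamma_{23}'\Gamma_{22}^{-1},1)'$ satisfies
\begin{equation}\label{w}
w'\Delta_n=\Delta_n^*,\qquad w'\Gamma\tau=\Gamma^*\tau_3\quad(\tau\in\R^p),\qquad w'\Gamma w=\Gamma^*.
\end{equation}
By Theorem~\ref{ulan}, $w$ and $\Gamma^*$ are continuous and $\Gamma^*>0$. Once $\theta$ is fixed, we abbreviate $w=w(\theta)$, $\Gamma=\Gamma(\theta)$ and
\[
\gamma:=\sqrt{\Gamma^*(\theta)},\qquad Z_n:=\Delta_n^*(\theta)/\gamma,\qquad \Prob_{n,\tau}:=\Prob_{\theta+n^{-1/2}\tau},\qquad \E_{n,\tau}:=\E_{\theta+n^{-1/2}\tau}.
\]

\begin{lemma}\label{eff}
Fix $\theta\in\Theta$ and let $\tau_n\to\tau$ in $\R^p$.
\begin{enumerate}[(a)]
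\item Under $\Prob_{n,\tau_n}$, we have $Z_n\law\N(\gamma\tau_3,1)$, where $\tau_3$ is the tail coordinate of $\tau$.
\item If $\hat\theta_n\in\Theta$ has tail coordinate $\hat\nu_n$ and $\sqrt n(\hat\theta_n-\theta)=O_{\rm P}(1)$ under $\Prob_\theta$, then, under $\Prob_\theta$,
\[
\Delta_n^*(\hat\theta_n)=\gamma Z_n-\gamma^2\sqrt n(\hat\nu_n-\nu)+\oP .
\]
\item A sequence that is $\oP$ under $\Prob_\theta$ is $\oP$ under $\Prob_{n,\tau_n}$.
\end{enumerate}
\end{lemma}

\subsection{The test and its optimality}

Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and put $z:=\Phi^{-1}(1-\alpha/2)$. The test of Ley and Neven is $\phi_n:=\mathbf 1\{|Q_n|>z\}$, where
\[
Q_n:=\frac{\Delta_n^*(\hat\mu_n,\hat\Sigma_n,\nu_0)}{\sqrt{\Gamma^*(\hat\mu_n,\hat\Sigma_n,\nu_0)}} .
\]
Its local power is expressed through $\beta(a):=\Phi(a-z)+\Phi(-a-z)$, an even function that increases with $|a|$.

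\begin{theorem}\label{main}
Let $\nu_0>0$, let Assumption~A hold, and let $\theta$ be any parameter with tail weight $\nu_0$.
\begin{enumerate}[(i)]
\item Under $\Prob_\theta$, we have $Q_n\law\N(0,1)$.
\item If $\tau_n\to\tau$ in $\R^p$, then $Q_n\law\N\big(\tau_3\sqrt{\Gamma^*(\theta)},1\big)$ under $\Prob_{n,\tau_n}$.
\item The tests $\phi_n$ have asymptotic level $\alpha$ and are locally and asymptotically maximin for $\mathcal H_0$ against $\mathcal H_1^{\ne}$. Precisely, let $c>0$, $M\ge c\|w\|$ and $\mathcal A:=\{\tau\in\R^p:|\tau_3|\ge c,\ \|\tau\|\le M\}$. Then every sequence of tests $\psi_n$ with $\limsup_n\E_\theta\psi_n\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\Big(\inf_{\tau\in\mathcal A}\E_{n,\tau}\psi_n\Big)\ \le\ \beta(c\gamma)\ =\ \lim_{n\to\infty}\Big(\inf_{\tau\in\mathcal A}\E_{n,\tau}\phi_n\Big).
\]
\end{enumerate}
\end{theorem}

Part (ii) of the original statement is the case in which location and scatter are not perturbed. In part (iii), the competing tests may be randomized and need respect the level only at $\theta$. They therefore include all tests of asymptotic level $\alpha$ on $\mathcal H_0$.

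\section{Final comments and one-step estimation}\label{sec:final}

The same facts settle the estimation problem. Given a preliminary estimator $\hat\theta_n\in\Theta$ with tail coordinate $\hat\nu_n$, define
\[
\tilde\nu_n:=\hat\nu_n+n^{-1/2}\,\Delta_n^*(\hat\theta_n)/\Gamma^*(\hat\theta_n).
\]
As usual, efficiency is understood among regular estimators. An estimator $T_n$ of $\nu$ is \emph{regular} at $\theta$, with limit law $L$, if $\sqrt n(T_n-\nu)-\tau_3\law L$ under $\Prob_{n,\tau}$ for every $\tau\in\R^p$.

\begin{theorem}\label{onestep}
Suppose that $\sqrt n(\hat\theta_n-\theta)=O_{\rm P}(1)$ under $\Prob_\theta$. Then $\tilde\nu_n$ is regular at $\theta$ with limit law $L^*=\N(0,1/\Gamma^*(\theta))$. The limit law $L$ of any estimator regular at $\theta$ satisfies $L([-t,t])\le L^*([-t,t])$ for all $t>0$.
\end{theorem}

Our argument is simpler than the general theory because it is more special. It needs a Hessian that is bounded in $x$, and this fails for the Gaussian location-scatter family obtained as $\nu\to\infty$. It is the polynomial decay of the Student density that allows the sample space to be compactified in Lemma~\ref{hessian}.

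\appendix
\section{Remaining proofs}

Fix $\theta$ and put $G_n(\tau):=\exp(\tau'\Delta_n(\theta)-\frac12\tau'\Gamma\tau)$. By \eqref{L1}, for any bounded $\tau_n$ and any statistics $\psi_n$ with $|\psi_n|\le1$,
\begin{equation}\label{tilt}
\E_{n,\tau_n}\psi_n=\E_\theta[\psi_nG_n(\tau_n)]+o(1).
\end{equation}
By \eqref{w}, in the direction $w$ the weight depends on the data only through $Z_n$:
\begin{equation}\label{line}
G_n(tw)=\exp\big(t\gamma Z_n-\tfrac12t^2\gamma^2\big),\qquad t\in\R.
\end{equation}

\medskip
\noindent{\bf Proof of Lemma \ref{eff}.}
(a) Put $\theta_n:=\theta+n^{-1/2}\tau_n$. Under $\Prob_{\theta_n}$, Lemma~\ref{taylor} and Theorem~\ref{ulan} give
\[
\Delta_n(\theta)=\Delta_n(\theta_n)+\Gamma\tau_n+\oP\law\N_p(\Gamma\tau,\Gamma).
\]
Multiply by $w'/\gamma$ and use \eqref{w}.

(b) Put $\hat\tau_n:=\sqrt n(\hat\theta_n-\theta)$. Apply \eqref{lin} on the event $\{\|\hat\tau_n\|\le M\}$, whose probability is arbitrarily close to one for large $M$, uniformly in $n$. This gives $\Delta_n(\hat\theta_n)=\Delta_n(\theta)-\Gamma\hat\tau_n+\oP$, which is bounded in probability. Multiply by $w(\hat\theta_n)'=w'+\oP$ and use \eqref{w}.

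(c) By \eqref{tilt} with $\psi_n=1$, the second moments $\E_\theta[G_n(\tau_n)^2]=e^{\tau_n'\Gamma\tau_n}\E_\theta G_n(2\tau_n)$ are bounded for large $n$. For any events $B_n$, \eqref{tilt} and the Cauchy--Schwarz inequality thus give $\Prob_{n,\tau_n}(B_n)\le O(1)\,\Prob_\theta(B_n)^{1/2}+o(1)$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Lemma~\ref{eff}(b) with $\hat\nu_n=\nu_0$ and the continuity of $\Gamma^*$ show that $Q_n=Z_n+\oP$ under $\Prob_\theta$. By Lemma~\ref{eff}(c) the same holds under $\Prob_{n,\tau_n}$. Lemma~\ref{eff}(a) now gives (ii). The case $\tau_n=0$ gives (i) and the asymptotic level.

By (ii), $\E_{n,\tau_n}\phi_n\to\beta(\gamma\tau_3)$ whenever $\tau_n\to\tau$. Hence $\E_{n,\tau}\phi_n\to\beta(\gamma\tau_3)$ uniformly on the compact set $\mathcal A$. The minimum of the limit over $\mathcal A$ is $\beta(c\gamma)$, attained at $\pm cw$. This is the equality in (iii).

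For the inequality, put $a:=c\gamma$, $\phi_n^\circ:=\mathbf 1\{|Z_n|>z\}$ and $\bar\E_n:=\frac12(\E_{n,cw}+\E_{n,-cw})$. For every sample,
\[
(\phi_n^\circ-\psi_n)\big(\cosh(aZ_n)-\cosh(az)\big)\ge0 .
\]
Together with \eqref{tilt} and \eqref{line}, this yields
\begin{align*}
\bar\E_n(\phi_n^\circ-\psi_n)&=e^{-a^2/2}\,\E_\theta\big[(\phi_n^\circ-\psi_n)\cosh(aZ_n)\big]+o(1)\\
&\ge e^{-a^2/2}\cosh(az)\,\E_\theta(\phi_n^\circ-\psi_n)+o(1).
\end{align*}
By Lemma~\ref{eff}(a), $\E_\theta\phi_n^\circ\to\alpha$ and $\bar\E_n\phi_n^\circ\to\beta(a)$. Since $\limsup_n\E_\theta\psi_n\le\alpha$, we obtain $\limsup_n\bar\E_n\psi_n\le\beta(a)$. Finally, $\inf_{\tau\in\mathcal A}\E_{n,\tau}\psi_n\le\bar\E_n\psi_n$, because $\pm cw\in\mathcal A$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{onestep}.}
Lemma~\ref{eff}(b) and the continuity of $\Gamma^*$ give $\sqrt n(\tilde\nu_n-\nu)=Z_n/\gamma+\oP$ under $\Prob_\theta$. The first claim follows from parts (c) and (a) of that lemma.

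For the second claim we turn an estimator into a test, as in Bahadur (1964). Let $T_n$ be regular with limit law $L$. By right-continuity in $t$, we may assume that $\pm t$ are not atoms of $L$. For events $B_n$, \eqref{tilt} and \eqref{line} give
\[
\Prob_{n,tw}(B_n)-\Prob_{n,-tw}(B_n)=2e^{-t^2\gamma^2/2}\,\E_\theta\big[\mathbf 1_{B_n}\sinh(t\gamma Z_n)\big]+o(1).
\]
For $B_n=\{T_n>\nu\}$, the left side tends to $L([-t,t])$. The expectation on the right is largest for $B_n=\{Z_n>0\}$, and for this choice the left side tends to $\Phi(t\gamma)-\Phi(-t\gamma)=L^*([-t,t])$ by Lemma~\ref{eff}(a). \hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bahadur, R.~R. (1964). On Fisher's bound for asymptotic variances. \emph{Ann. Math. Statist.} 35, 1545--1552.

Choi, S., Hall, W.~J. and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. \emph{Ann. Statist.} 24, 841--861.

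Curtiss, J.~H. (1942). A note on the theory of moment generating functions. \emph{Ann. Math. Statist.} 13, 430--433.

Dudley, R.~M., Sidenko, S. and Wang, Z. (2009). Differentiability of $t$-functionals of location and scatter. \emph{Ann. Statist.} 37, 939--960. Longer version: arXiv:0801.3052.

Geyer, C.~J. (2013). Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity. \emph{IMS Collections} 10, 1--24. arXiv:1206.4762.

Johnson, R.~A. and Roussas, G.~G. (1970). Asymptotically optimal tests in Markov processes. \emph{Ann. Math. Statist.} 41, 918--938.

Kent, J.~T. and Tyler, D.~E. (1991). Redescending $M$-estimates of multivariate location and scatter. \emph{Ann. Statist.} 19, 2102--2119.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.

Lange, K.~L., Little, R.~J.~A. and Taylor, J.~M.~G. (1989). Robust statistical modeling using the $t$ distribution. \emph{J. Amer. Statist. Assoc.} 84, 881--896.

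Le Cam, L. (1960). Locally asymptotically normal families of distributions. \emph{Univ. California Publ. Statist.} 3, 37--98.

Le Cam, L. and Yang, G.~L. (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer, New York.

Ley, C. and Neven, A. (2015). Efficient inference about the tail weight in multivariate Student $t$ distributions. \emph{J. Statist. Plann. Inference} 167, 123--134. Theorem numbers refer to arXiv:1305.4792.

Ley, C. and Paindaveine, D. (2010). On Fisher information matrices and profile log-likelihood functions in generalized skew-elliptical models. \emph{Metron} 68, 235--250.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U.~Grenander (ed.), \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley, New York.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
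\par
\endgroup

\end{document}
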